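# Multi-task Representation Learning with Linear Bandits without Balanced Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ linear contextual bandit tasks, played in parallel for $N$ rounds, whose $d$-dimensional regression vectors form a matrix of rank $r$. Cella, Lounici, Pacreau and Pontil gave an efficient policy with regret $\tilde O(T\sqrt{rN}+\sqrt{rdTN})$. Their theorem needs relaxed symmetry, balanced covariance, restricted strong convexity, a known noise level and a minimum horizon. We give a polynomial-time policy that attains this minimax rate with none of these requirements, provided the $K$ arms have comparable covariances. The arms may depend on one another arbitrarily, their covariances may be singular, and $K$ enters only through logarithms. The same policy covers the distributions allowed by the earlier theorem and adapts to approximately low-rank task matrices. Its only inputs are the horizon and the confidence level. The proof shows that choosing among $K$ arms can hide only $O(\log K)$ directions from each task, and that a low-rank matrix can be learned efficiently when each column has its own few hidden directions.

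## 1 INTRODUCTION

In a linear contextual bandit, a learner repeatedly chooses one of several feature vectors and observes a noisy linear reward. When many such tasks share a low-dimensional representation, pooling their data can reduce the regret per task from $\sqrt{dN}$ to $\sqrt{rN}$ (Yang et al., 2021). Cella et al. (2023) obtained this gain efficiently and without knowing $r$, by playing greedily with respect to a trace-norm regularized estimate.

Their analysis needs the chosen arms to be informative in every direction. This is enforced through conditions on the joint law of the arms, which can fail even when each arm is isotropic with independent coordinates. The greedy policy may then incur linear regret (Example 1). We ask whether the rate itself, or its efficient attainment, depends on those conditions.

**Contributions.** We replace them by the requirement that a greedy choice hides only a few directions. For the arm marginals of Cella et al. with comparable covariances, this holds under every joint law (Proposition 1). Hidden directions differ from task to task, so the observable part of the task matrix can have full rank. Our main technical result is a spectral procedure that overcomes this with no incoherence or singular value condition (Lemma 1 and Proposition 2). Combined with a scale-free elimination routine, it gives our regret bound (Theorem 1). The policy does not need the noise level, which answers a question of Cella et al.

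**Notation.** We write $\|u\|_A^2=u^\top Au$. The orthogonal projection onto a subspace $V$ is $P_V$, and $[a_t]$ is the matrix with columns $a_t$. For a confidence level $\delta\in(0,1)$ let
$$\ell=2\log(10NTdK/\delta).$$
The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le C\ell^Cy$. A random matrix $\Xi$ is *$s$-sub-Gaussian* if $\mathbb E e^{\langle M,\Xi\rangle}\le e^{s^2\|M\|_F^2/2}$ for all $M$. Running times count eigendecompositions and linear programs as polynomial-time operations.

## 2 RELATED WORKS

Yang et al. (2021) proved upper and lower bounds of order $T\sqrt{rN}+\sqrt{rdTN}$ for arms with well-conditioned Gaussian marginals. Their policy needs the rank, $N\ge d^2$, and the solution of a nonconvex problem. Cella et al. (2023) is the closest work to ours. It takes relaxed symmetry and balanced covariance from Oh et al. (2021); Ariu et al. (2022) note that the balanced covariance constant can be exponential in $K$. Hu et al. (2021) allow arbitrary action sets, with an inefficient policy and an extra factor $\sqrt d$. The efficient methods of Lin et al. (2024) and Lin and Moothedath (2026) use the rank, and their guarantees depend on the incoherence and condition number of the task matrix. Yang et al. (2022) study the unit ball as action set.

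Several of our tools are borrowed. Replacing random decision sets by the fixed set of expected greedy arms is due to Hanna et al. (2023); see van Erven et al. (2025) for an efficient version. Elimination under unknown misspecification follows Lattimore et al. (2020), with the spanners of Awerbuch and Kleinberg (2008). We realize points of the action set by herding (Welling, 2009). Learning a subspace before running a linear bandit appears in Jun et al. (2019).

Lemma 1 is inspired by the dichotomy between heavy subspaces and radial isotropy (Forster, 2002; Hardt and Moitra, 2013). For a single sparse regression, designs with a few outlying eigenvalues were treated by Kelner et al. (2023).

## 3 PROBLEM SETTING

### 3.1 Low-Rank Linear Contextual Bandits

In round $n\le N$, each task $t\le T$ receives a decision set $\mathcal D_{t,n}$ of $K$ vectors in $\mathbb R^d$. The learner picks $x_{t,n}\in\mathcal D_{t,n}$ and observes $y_{t,n}=\langle x_{t,n},w_t\rangle+\eta_{t,n}$. The regret is
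$$\overline R(T,N)=\sum_{t=1}^T\sum_{n=1}^N\max_{x\in\mathcal D_{t,n}}\langle x-x_{t,n},w_t\rangle .$$
Let $\mathcal D=(x_1,\dots,x_K)$ have an unknown law $p$, and put $\Sigma=\frac1K\sum_k\mathbb E x_kx_k^\top$.

**Assumption 1 (Tails).** Given the past, the decision sets and noise variables of a round are independent of one another and of the learner's randomization. Each decision set has law $p$, and each noise variable is centered with $\psi_2$-norm at most $\sigma$. For some $b\ge1$ and $L>0$,
$$\|\langle x_k,u\rangle\|_{\psi_2}\le b\|u\|_\Sigma\quad\text{for all }k,u,\qquad \max_t\|w_t\|_\Sigma\le L .$$

Let $W=[w_t]$. Denote by $\tau_r$ the Frobenius distance from $\Sigma^{1/2}W$ to the matrices of rank at most $r$. Thus $\tau_r=0$ if $\operatorname{rank}W\le r$.

### 3.2 Hidden Directions

Let $x^v(\mathcal D)$ be the arm maximizing $\langle x,v\rangle$, with ties going to the lexicographically largest arm. Set
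$$\mu(v)=\mathbb E\,x^v,\qquad S(v)=\mathbb E\,x^v(x^v)^\top .$$
A *rule* $\pi$ is a finitely supported distribution of vectors $v$. Playing $\pi$ means drawing $v\sim\pi$ and choosing $x^v$. We define $\mu(\pi)$ and $S(\pi)$ by averaging over $v\sim\pi$.

**Assumption 2 (Few hidden directions).** There is an integer $m\ge1$ such that, for every $v$, the inequality $u^\top S(v)u\ge\|u\|_\Sigma^2/m$ holds on some subspace of codimension at most $m$.

The subspace may depend on $v$. For comparison, Cella et al. assume all four of the following conditions.

* **(IE)** $x_k=\Sigma_k^{1/2}z_k$, where $z_k$ has independent centered entries of variance one and $\psi_2$-norm at most $C_z$.
* **(RS)** Relaxed symmetry: $p(-\mathcal D)\le\nu\,p(\mathcal D)$.
* **(BC)** Balanced covariance: for every $v$, every ordering event $O=\{\langle x_{a_1},v\rangle<\dots<\langle x_{a_K},v\rangle\}$ and every $1<i<K$,
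$$\mathbb E[x_{a_i}x_{a_i}^\top 1_O]\preceq\omega\,\mathbb E[(x_{a_1}x_{a_1}^\top+x_{a_K}x_{a_K}^\top)1_O].$$
Here the arms are understood to be almost surely distinct, since otherwise the condition can be vacuous.
* **(RSC)** $\sum_t\|\Delta_t\|_\Sigma^2\ge2\kappa\|\Delta\|_F^2$ on a cone that contains every matrix whose rows lie in the row space of $W\neq0$.

Taking $\Delta=av^\top$, with $v$ in that row space and $a$ arbitrary, shows that (RSC) forces $\Sigma\succeq2\kappa I$.

**Proposition 1.**

(i) *Suppose (IE) holds and $\rho^{-1}\Sigma\preceq\Sigma_k\preceq\rho\Sigma$ for all $k$. For every joint law of the arms, one may take $b\le CC_z\sqrt\rho$ and $m\le C(\rho+C_z^4\log 2K)$.*

(ii) *Under (IE), (RS), (BC) and (RSC), one may take $b\le CC_z\max_k\|\Sigma_k\|_{\rm op}^{1/2}\kappa^{-1/2}$ and $m=\lceil(1+\nu)\max(1,\omega)\rceil$.*

If the arms have the same covariance, part (i) applies with $\rho=1$, whatever the spectrum of that covariance.

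**Example 1.** Let $U$ be uniform on $[0,1]$. List the eight points
$$\big(\pm\tfrac{1+U}2,0\big),\qquad\big(\pm\tfrac U2,0\big),\qquad(\pm U,\pm1)$$
in uniformly random order, and append to all of them the same $d-2$ independent standard Gaussian coordinates. Every arm has independent coordinates. Conditions (IE), (RS) and (RSC) hold, and $\rho=1$. However, $x^v$ has second coordinate zero whenever $v_2=0$.

Take $w_t=e_1+e_2$ for all $t$, and run the trace-norm policy of Cella et al. with our tie-breaking. With probability $2^{-T}$, all its random first-round arms have second coordinate zero. The loss then does not involve the second row of the estimate, so the penalty sets that row to zero. By induction this persists in every round, and the regret is at least $TN/2$. Hence (BC) cannot be dropped for that policy.

## 4 LOW-RANK ESTIMATION WITH HIDDEN DIRECTIONS

In this section $W$ has rank at most $r$, where $r\ge1$, and its columns have Euclidean norm at most $L$. We are given subspaces $G_t$ of dimension at most $q$, where $q\ge1$, and two noisy copies of the residuals
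$$\Delta_t=P_{G_t^\perp}w_t .$$
The aim is to enlarge each $G_t$ slightly so that it comes closer to $w_t$.

The matrix $\Delta=[\Delta_t]$ may be far from low rank. For instance, let $w_t=u$ and let $G_t$ be spanned by $u+\varepsilon e_t$, with $u,e_1,\dots,e_T$ orthonormal. Then $\Delta_t=-\varepsilon e_t+O(\varepsilon^2)$. The obstruction is a direction $u$ that is close to many of the $G_t$. Such directions can be found without looking at the rewards.

> **Algorithm 1: Refine.** Input: subspaces $G_t$ and vectors $z_t,z_t'$. Put $\epsilon=1/N$.
>
> For each $k\in\{1,2,4,\dots\}$ with $k<d$:
>
> 1. Start from $F=\{0\}$. For the current $F$ write
> $$Q=P_{F^\perp},\qquad A_t=QP_{G_t}Q,\qquad J_t=A_t(A_t+\epsilon I)^{-1}.$$
> While $\lambda_{\max}(\sum_tJ_t)>T/k$, add a leading eigenvector of $\sum_tJ_t$ to $F$.
> 2. Put $R_t=Q-J_t$. Let $H$ be the span of $k$ leading left singular vectors of $[R_tz_t]$.
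> 3. Put $g_{t,k}=P_{G_t+F+H}\,z_t'$.
>
> Return $V_t=G_t+\operatorname{span}(z_t',g_{t,1},g_{t,2},g_{t,4},\dots)$.

Each subspace gains at most $\lceil\log_2d\rceil+1\le\ell$ dimensions. All values of $k$ are kept, so nothing needs to be tuned.

### 4.1 Restoring the Low Rank

After step 1, most corrected residuals $R_t\Delta_t$ are close, in relative error, to columns of the low-rank matrix $QW$.

**Lemma 1.** *Step 1 stops with $\dim F\le kq\ell$. For every $c\in(0,1/2]$, all but at most $rT/(c^2k)$ tasks then satisfy*
$$\|Qw_t-R_t\Delta_t\|\le2c\|\Delta_t\|+L/\sqrt N. \tag{1}$$

### 4.2 Contraction of the Error

**Proposition 2.** *Let $[z_t]=\Delta+\Gamma+\Xi$ and $[z_t']=\Delta+\Gamma'+\Xi'$. Suppose, for some $s>0$, that $\Xi$ is $s$-sub-Gaussian and that $\Xi'$ is $s$-sub-Gaussian conditionally on $[z_t]$. The random matrices $\Gamma,\Gamma'$ are arbitrary; put $\beta=\max(\|\Gamma\|_F,\|\Gamma'\|_F)$. With probability at least $1-2Tde^{-\ell}$,*
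$$\sum_t\operatorname{dist}(w_t,V_t)^2\le\frac14\sum_t\operatorname{dist}(w_t,G_t)^2+C\ell^2\Big(rs^2(d+qT)+\beta^2+\frac{TL^2}N\Big).$$

*Proof sketch.* Level $k$ adds noise of order $ks^2$ to a task, and it fails for about $rT/k$ tasks. We charge each task to the level whose noise is a small fraction of its current squared error. The failures at any one level then cost about $rTs^2$ in total, independently of $k$. The full proof is in Appendix C.

## 5 MULTI-TASK BANDITS VIA SUBSPACE REFINEMENT

Our policy keeps, for each task, a subspace $V_t$ of dimension $\lesssim m$. It alternates between refining these subspaces jointly and solving a small bandit problem inside each of them. It is essential that $\dim V_t$ does not grow with $r$, because the small problem amplifies the approximation error by its dimension.

### 5.1 Playing Inside a Subspace

Given stored decision sets $\mathcal D^1,\dots,\mathcal D^M$ and a subspace $V$, define
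$$\hat\mu(v)=\frac1M\sum_ix^v(\mathcal D^i),\qquad\mathcal A_0=P_V\Big(\frac1M\sum_i\operatorname{conv}\mathcal D^i\Big).$$
For $a\in\mathcal A_0$ and a budget $n$, let $\pi_a$ be uniform on $v_1,\dots,v_n$, where
$$v_1=0,\qquad v_{i+1}=v_i+a-P_V\hat\mu(v_i). \tag{2}$$

A *spanner* of a polytope is an affinely independent subset such that every point of the polytope is an affine combination of it with coefficients in $[-2,2]$. One can be computed with polynomially many linear optimizations over the polytope (Awerbuch and Kleinberg, 2008, applied after appending a coordinate equal to one). Here these optimizations are linear programs with $MK$ variables.

> **Algorithm 2: Eliminate.** Input: one task, a subspace $V$, stored decision sets, a budget of $n$ rounds.
>
> In phase $i=0,1,\dots$:
>
> 1. Compute a spanner of $\mathcal A_i$, of size $q_i$. For each of its points $a$, play $\pi_a$ for $h_i=2^i\lceil\sqrt n\rceil$ rounds.
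> 2. Let $\hat f_i$ be the affine function on $\mathcal A_i$ that equals the average observed reward at each spanner point.
> 3. Let $Y_i$ be the largest absolute reward of the phase. Put $\theta_i=6q_iY_i\sqrt{\ell/h_i}$ and
> $$\mathcal A_{i+1}=\{a\in\mathcal A_i:\hat f_i(a)\ge\max\nolimits_{\mathcal A_i}\hat f_i-2\theta_i\}.$$
>
> When the budget is spent, return $\pi_a$ for any $a$ in the current polytope.

The *gap* of a rule $\pi$ on a task with vector $w$ is its expected one-round regret $\langle\mu(w)-\mu(\pi),w\rangle$. Put $B=\sigma+bL$. We will run Algorithm 2 in coordinates in which
$$\|\langle x_k,u\rangle\|_{\psi_2}\le2b\|u\|,\qquad\|w_t\|\le2L. \tag{3}$$

**Proposition 3.** *Assume (3), $\dim V+1\le q$, $n\le N$, and $\sup_v\|\hat\mu(v)-\mu(v)\|\le\alpha\le b$. With probability at least $1-8Nne^{-\ell}$, both the sum of the gaps over the rounds played and $n$ times the gap of the returned rule are*
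$$\lesssim q^{3/2}B\sqrt n+qn\big(b\operatorname{dist}(w,V)+\alpha L\big).$$

### 5.2 Multi-Task Learning

> **Algorithm 3: Subspace Refinement Bandit.** Input: $N,\delta$. Stop after round $N$.
>
> Put $n_0=\lceil\sqrt{dN/T}\rceil$ and $V_t=\{0\}$. Let $\pi_t$ be the point mass at $v=0$.
>
> Play the rules $\pi_t$ for $n_0$ rounds, and let $\hat\Sigma$ be the average of $xx^\top$ over all arms seen. From now on work in the range of $\hat\Sigma$ and replace every arm $x$ by $\hat\Sigma^{-1/2}x$, keeping the original tie-breaking.
>
> In epoch $j=0,1,\dots$, with $n=n_j=2^jn_0$:
>
> 1. Play the rules $\pi_t$ for $n$ rounds and store all $nT$ decision sets. Let $\hat S_t$ be the empirical version of $S(\pi_t)$ computed on all of these sets.
> 2. Order the eigenpairs $(\hat\lambda_i,u_i)$ of $\hat S_t$ increasingly. Let $i_t$ be the first index with $\hat\lambda_i\ge1/i$, or the dimension plus one if there is none. Put
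> $$G_t=V_t+\operatorname{span}(u_i:i<i_t),\qquad D_t=P_{G_t^\perp}\sum_{i\ge i_t}\hat\lambda_i^{-1}u_iu_i^\top .$$
> 3. Play the rules $\pi_t$ for two more blocks of $n$ rounds. Let $\phi_t$ and $\phi_t'$ be the averages of $xy$ for task $t$ in these two blocks.
> 4. Update $(V_t)$ by Algorithm 1, with $z_t=D_t\phi_t$ and $z_t'=D_t\phi_t'$.
> 5. Update every $\pi_t$ by Algorithm 2, with subspace $V_t$, budget $n$ and the sets stored in step 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $N\ge1$ and $\delta\in(0,1)$, Algorithm 3 runs in time polynomial in $N,T,d,K$, and with probability at least $1-\delta$,*
$$\overline R(T,N)\lesssim\min_{r\ge1}\Big\{m^{5/2}b^5(\sigma+L)\big(T\sqrt{rN}+\sqrt{rdTN}\big)+mb\,N\sqrt T\,\tau_r\Big\}.$$
*The algorithm is given none of $r,\sigma,L,b,m,p$.*

*Proof sketch.* Step 2 puts the hidden directions of $\pi_t$ into $G_t$, so $z_t$ and $z_t'$ estimate $P_{G_t^\perp}w_t$ with controlled noise. By Proposition 2, the total squared distance from the $w_t$ to the $V_t$ falls to about $r(d+T)/n_j+\tau_r^2$. Proposition 3 converts these distances into regret. The full proof is in Appendix E.

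Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** *Let $\operatorname{rank}W\le r$, and let the sampling, the noise and $L$ be as in Assumption 1. With probability at least $1-\delta$,*
$$\overline R(T,N)\lesssim\chi\,(\sigma+L)\big(T\sqrt{rN}+\sqrt{rdTN}\big)$$
*in each of the following cases.*

(i) *The arms satisfy (IE) and $\rho^{-1}\Sigma\preceq\Sigma_k\preceq\rho\Sigma$. Here $\chi$ is polynomial in $C_z$ and $\rho$ alone.*

(ii) *The arms satisfy the four conditions of Cella et al. Here $\chi$ is polynomial in the constants of those conditions.*

### 5.3 Result Discussion

**Advantage over independent learning.** Taking $r=\min(d,T)$ gives the single-task rate $T\sqrt{dN}$, so the policy retains that rate when the tasks share no structure. Exact low rank is not needed for a gain. Suppose $T\ge d$ and the $j$-th singular value of $\Sigma^{1/2}W$ is at most $\sqrt T j^{-a}$, for a fixed $a>1/2$. Choosing $r=\lceil N^{1/(2a)}\rceil$ gives regret $\tilde O(N^{1/2+1/(4a)})$ per task, with only logarithmic dependence on $d$.

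**Minimax optimality.** For $r\le\min(d,T)$, Yang et al. (2021, Theorem 2) give a lower bound of order $T\sqrt{rN}+\sqrt{rdTN}$ on the worst-case expected regret. It uses isotropic Gaussian arms, which fall under Corollary 1(i). The dependence on $r,d,T,N$ is therefore optimal up to logarithms.

**Comparison to earlier approaches.** Case (ii) contains the main theorem of Cella et al., without the known noise level or the minimum horizon. Case (i) removes (RS), (BC) and (RSC), and it includes Example 1, where their policy fails. General-purpose methods for case (i) lose a factor $\sqrt d$ (Hu et al., 2021) or $\sqrt K$ (Foster and Rakhlin, 2020), and they rely on rank-constrained regression.

## 6 LIMITATIONS AND FUTURE WORK

The improvement lies in the hypotheses and in adaptivity, since the worst-case rate was already optimal. Our powers of $\ell$ and of the distributional constants are larger than those of Cella et al. Our leading term scales with $\sigma+L$, so it does not vanish with the noise. Like Cella et al., we use one arm distribution for all tasks, whereas Yang et al. (2021) allow task-dependent Gaussian covariances. We do not claim that (RS) and (BC) can be dropped when the covariances $\Sigma_k$ are not comparable. The policy has not been evaluated experimentally.

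## References

Ariu, K., Abe, K. and Proutière, A. (2022). Thresholded Lasso bandit. *ICML*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

Cella, L., Lounici, K., Pacreau, G. and Pontil, M. (2023). Multi-task representation learning with stochastic linear bandits. *AISTATS*. arXiv:2202.10066.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

Hanna, O., Yang, L. and Fragouli, C. (2023). Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. *COLT*.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*.

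Hu, J., Chen, X., Jin, C., Li, L. and Wang, L. (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.

Jun, K.-S., Willett, R., Wright, S. and Nowak, R. (2019). Bilinear bandits with low-rank structure. *ICML*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. *NeurIPS*.

Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Lin, J. and Moothedath, S. (2026). RepUCB: representation learning-based UCB for heterogeneous multi-task linear bandits. arXiv:2604.00531.

Lin, J., Moothedath, S. and Vaswani, N. (2024). Fast and sample efficient multi-task representation learning in stochastic contextual bandits. *ICML*.

Oh, M., Iyengar, G. and Zeevi, A. (2021). Sparsity-agnostic Lasso bandit. *ICML*.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

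van Erven, T., Mayo, J., Olkhovskaya, J. and Wei, C.-Y. (2025). An improved algorithm for adversarial linear contextual bandits via reduction. arXiv:2508.11931.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Welling, M. (2009). Herding dynamical weights to learn. *ICML*.

Yang, J., Hu, W., Lee, J. and Du, S. (2021). Impact of representation learning in linear bandits. *ICLR*.

Yang, J., Lei, Q., Lee, J. and Du, S. (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

# APPENDIX

Appendices A to E prove, in order, Proposition 1, Lemma 1, Proposition 2, Proposition 3 and Theorem 1. We use three standard facts (Vershynin, 2018). The first two follow from a $1/4$-net together with the sub-Gaussian tail bound and Bernstein's inequality, respectively.

* **(F1)** An $s$-sub-Gaussian $d_1\times d_2$ matrix has operator norm at most $Cs\sqrt{d_1+d_2+\ell}$, with probability at least $1-e^{-\ell}$.
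* **(F2)** Let $X_1,\dots,X_M$ be i.i.d. symmetric $d\times d$ matrices, with $M\ge d$ and $\|u^\top X_1u\|_{\psi_1}\le a$ for all unit $u$. With probability at least $1-e^{-\ell}$, $\|\frac1M\sum_iX_i-\mathbb EX_1\|_{\rm op}\lesssim a\sqrt{d/M}$.
* **(F3)** (Hanson–Wright.) If $z$ is as in (IE) and $\Pi$ is an orthogonal projection of rank $j$, then $\mathbb P(\|\Pi z\|^2\le j/2)\le2\exp(-j/(CC_z^4))$.

Under (3), the maximal inequality for sub-Gaussian variables also gives
$$\big\|\max\nolimits_k|\langle x_k,u\rangle|\big\|_{\psi_2}\le C\sqrt\ell\,b\|u\|. \tag{4}$$

## A PROOF OF PROPOSITION 1

Under (IE), $\|\langle x_k,u\rangle\|_{\psi_2}\le CC_z\|u\|_{\Sigma_k}$. This gives both bounds on $b$, using $\Sigma\succeq2\kappa I$ in case (ii).

**Part (i).** Choose $j=\lceil CC_z^4\log4K\rceil$ so that the probability in (F3) is at most $1/(2K)$. We show that $m=\max(j,\lceil4\rho\rceil)$ works. If $\operatorname{rank}\Sigma<j$, use the subspace $\ker\Sigma$.

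Otherwise, work on the range of $\Sigma$. Let $E$ be spanned by the $j$ bottom eigenvectors of $\bar S=\Sigma^{-1/2}S(v)\Sigma^{-1/2}$. This subspace is deterministic. The matrix $A_k=\Sigma^{-1/2}\Sigma_k^{1/2}$ satisfies $A_kA_k^\top\succeq I/\rho$. Hence $A_k^\top P_EA_k\succeq\Pi_k/\rho$ for an orthogonal projection $\Pi_k$ of rank $j$.

By (F3) and a union bound, with probability at least $1/2$ every arm satisfies
$$\|P_E\Sigma^{-1/2}x_k\|^2\ge j/(2\rho).$$
In particular the chosen arm does, so $\operatorname{tr}(P_E\bar S)\ge j/(4\rho)$. The $j$-th smallest eigenvalue of $\bar S$ is therefore at least $1/(4\rho)$. Assumption 2 holds on the subspace $\{u:\Sigma^{1/2}u\perp E\}$.

**Part (ii).** This is essentially the argument of Oh et al. (2021). The case $K=1$ is trivial. Suppose first that ties in the direction $v$ have probability zero. Summing (BC) over all positions and orderings gives
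$$K\Sigma\preceq(1+(K-2)\omega)\big(S(v)+S(-v)\big).$$
By (RS), $S(-v)\preceq\nu S(v)$. Hence $S(v)\succeq\Sigma/m$.

For general $v$, put $v_\varepsilon=v+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. Two distinct arms tie for only finitely many $\varepsilon$. By Fubini's theorem, the inequality therefore holds at $v_\varepsilon$ for almost every $\varepsilon$. As $\varepsilon\downarrow0$ we have $x^{v_\varepsilon}\to x^v$, and dominated convergence finishes the proof. ∎

## B PROOF OF LEMMA 1

Let the columns of $O_t$ form an orthonormal basis of $G_t$, and put $U_t=QO_t$. Then
$$A_t=U_tU_t^\top,\qquad J_t=U_t(\epsilon I+U_t^\top U_t)^{-1}U_t^\top,\qquad0\preceq J_t\preceq Q .$$

**Dimension of $F$.** Consider
$$\Phi=\sum_t\log\det(I+\epsilon^{-1}O_t^\top QO_t).$$
This potential is nonnegative and starts at no more than $Tq\log(1+N)\le Tq\ell$. An added unit eigenvector $u$ lies in $F^\perp$, so it changes $Q$ to $Q-uu^\top$. By the matrix determinant lemma, $\Phi$ decreases by
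$$-\sum_t\log(1-u^\top J_tu)\ge\sum_tu^\top J_tu>T/k .$$
Hence at most $kq\ell$ vectors are added.

**Approximation.** Let $\Pi$ be the projection onto the column space of $QW$. At termination, $\sum_t\operatorname{tr}(\Pi J_t)\le rT/k$. Thus all but at most $rT/(c^2k)$ tasks have $\operatorname{tr}(\Pi J_t)\le c^2$. Since $J_t^2\preceq J_t$, these tasks satisfy $\|J_tQw_t\|\le c\|Qw_t\|$.

Next, $R_t=\epsilon(A_t+\epsilon I)^{-1}Q$. Therefore $\|R_t\|_{\rm op}\le1$ and
$$\|R_tP_{G_t}\|_{\rm op}=\|\epsilon(U_tU_t^\top+\epsilon I)^{-1}U_t\|_{\rm op}\le\sup_{x\ge0}\frac{\epsilon x}{x^2+\epsilon}=\frac{\sqrt\epsilon}2 .$$
Finally,
$$Qw_t-R_t\Delta_t=J_tQw_t+R_tP_{G_t}w_t .$$
Let $e$ be the norm of the left side. Since $\|Qw_t\|\le\|\Delta_t\|+e$, the tasks above satisfy $e\le c(\|\Delta_t\|+e)+\sqrt\epsilon L/2$. As $c\le1/2$, this gives (1). ∎

## C PROOF OF PROPOSITION 2

Fix $c=1/10$. At a given level $k$, a tilde over a matrix means that its $t$-th column is multiplied by $R_t$. Write $Z=[z_t]$.

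**Noise events.** The $R_t$ are deterministic contractions, so $\tilde\Xi$ is $s$-sub-Gaussian. The space $G_t+F+H$ is determined by $Z$ and has dimension at most $3kq\ell$. Put
$$\lambda=Cs\sqrt{d+T+\ell},\qquad\gamma=Cs^2q\ell .$$
By (F1), with probability at least $1-2Tde^{-\ell}$, all tasks and all levels $k<d$ satisfy
$$\|\tilde\Xi\|_{\rm op}\le\lambda,\qquad\|P_{G_t+F+H}\,\Xi_t'\|^2\le\gamma k,\qquad\|\Xi_t'\|^2\le\gamma d .$$
The rest of the proof is deterministic.

**Assigning levels.** Let $k_t$ be the smallest power of two with $k_t\ge r/c^2$ and $\gamma k_t\ge c^2\|\Delta_t\|^2$. Then
$$\sum_t\gamma k_t\le2c^2\|\Delta\|_F^2+2\gamma rT/c^2. \tag{5}$$
For $k<d$, let $I_k$ be the set of tasks with $k_t=k$ that satisfy (1) at level $k$. There are three kinds of task.

1. Suppose $k_t\ge d$. Comparing $w_t$ with $P_{G_t}w_t+z_t'\in V_t$ gives
$$\operatorname{dist}(w_t,V_t)^2\le2\|\Gamma_t'\|^2+2\gamma k_t .$$

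2. Suppose $k_t=k<d$ and $t\notin I_k$. Then $\operatorname{dist}(w_t,V_t)^2\le\|\Delta_t\|^2\le\gamma k/c^2$. By Lemma 1, such tasks contribute at most $\gamma rT/c^4$ at each level.

3. Suppose $t\in I_k$. Put $P=P_{G_t+F+H}$. Then
$$w_t-P_{G_t}w_t-g_{t,k}=(I-P)w_t-P(\Gamma_t'+\Xi_t').$$
The two terms are orthogonal, and $w_t-P_{H^\perp}Qw_t\in F+H$. Hence
$$\operatorname{dist}(w_t,V_t)^2\le\|P_{H^\perp}Qw_t\|^2+2\|\Gamma_t'\|^2+2\gamma k_t .$$

Let $M_k=P_{H^\perp}QW_{I_k}$, where the subscript $I_k$ selects columns. There are at most $\ell$ levels, so summing and using (5) gives
$$\sum_t\operatorname{dist}(w_t,V_t)^2\le\sum_k\|M_k\|_F^2+4c^2\|\Delta\|_F^2+2\beta^2+C\ell\gamma rT. \tag{6}$$

**The spectral step.** We have $\tilde Z-\tilde\Xi=\tilde\Delta+\tilde\Gamma$, which has Frobenius norm at most $\|\Delta\|_F+\beta$. By the definition of $H$ and Weyl's inequality,
$$\|P_{H^\perp}(\tilde\Delta+\tilde\Gamma)\|_{\rm op}\le\sigma_{k+1}(\tilde Z)+\lambda\le\frac{\|\Delta\|_F+\beta}{\sqrt k}+2\lambda .$$
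Now decompose
$$M_k=P_{H^\perp}(\tilde\Delta+\tilde\Gamma)_{I_k}+P_{H^\perp}(QW-\tilde\Delta-\tilde\Gamma)_{I_k}.$$
Project both sides onto the column space of $M_k$, which has dimension at most $r$. The first term then has Frobenius norm at most $\sqrt r$ times its operator norm. The second is bounded by (1). Since $I_k$ is empty unless $k\ge r/c^2$, we obtain
$$\|M_k\|_F\le\sqrt{r/k}\,\|\Delta\|_F+2c\|\Delta_{I_k}\|_F+\big(2\beta+2\sqrt r\lambda+L\sqrt{T/N}\big).$$
The sets $I_k$ are disjoint, and $\sum r/k\le2c^2$ over the powers of two $k\ge r/c^2$. Therefore
$$\sum_k\|M_k\|_F^2\le18c^2\|\Delta\|_F^2+C\ell\big(\beta^2+r\lambda^2+TL^2/N\big).$$
Insert this in (6). Since $22c^2<1/4$, the proposition follows. ∎

## D PROOF OF PROPOSITION 3

### D.1 Preliminary result

The next lemma is a bound of empirical Bernstein type, proved with a standard exponential supermartingale (compare Fan et al., 2015). Only its lower-order term involves the unknown scale.

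**Lemma 2.** *Let $y_1,\dots,y_h$, with $h\le N$, be adapted and have the same deterministic conditional mean $\mu$. Suppose the conditional $\psi_2$-norms of $\xi_i=y_i-\mu$ are at most $a$. With probability at least $1-8Ne^{-\ell}$, their average $\bar y$ satisfies*
$$|\bar y-\mu|\le3\max_i|y_i|\sqrt{\ell/h}+Ca\ell^{3/2}/h .$$

*Proof.* For every real $u$,
$$e^{u-u^2}\le1+u+|u|1\{u<-1/2\}.$$
Let $\lambda_0=1/(Ca\sqrt\ell)$ with $C$ large. For $|\lambda|\le\lambda_0$, the conditional expectation of $e^{\lambda\xi_i-\lambda^2\xi_i^2}$ is then at most $1+1/N$. With $\Theta^2=\sum_i\xi_i^2$, this gives $\mathbb E\exp(\lambda\sum_i\xi_i-\lambda^2\Theta^2)\le e$. By Markov's inequality, outside an event of probability $2eNe^{-\ell}$,
$$\Big|\sum_i\xi_i\Big|\le\lambda\Theta^2+\ell/\lambda\qquad\text{for all }\lambda\in\{2^{-j}\lambda_0:0\le j<h\}.$$
Outside a further event of probability $2e^{-\ell}$, sub-Gaussian tail bounds give $\max_i|\xi_i|\le1/\lambda_0$ and $\sqrt h\,|\bar y-\mu|\le Ca\sqrt\ell$.

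In particular $\sqrt\ell/\Theta\ge\lambda_0/\sqrt h$, so some grid point is at most $\sqrt\ell/\Theta$. The largest such point gives
$$\Big|\sum_i\xi_i\Big|\le3\Theta\sqrt\ell+2\ell/\lambda_0 .$$
Finally, $\Theta^2=\sum_i(y_i-\bar y)^2+h(\bar y-\mu)^2$, so $\Theta\le\sqrt h\max_i|y_i|+Ca\sqrt\ell$. ∎

### D.2 Main proof

**Realizing points of $\mathcal A_0$.** By (4), $R=\sup_v\|\hat\mu(v)\|\lesssim b$. For $v\in V$, the point $P_V\hat\mu(v)$ maximizes $\langle\cdot,v\rangle$ over $\mathcal A_0$. Hence $\mathcal A_0$ lies in the ball of radius $R$, and in (2) we have $\langle v_i,a-P_V\hat\mu(v_i)\rangle\le0$. It follows that $\|v_{n+1}\|^2\le4R^2n$, and so
$$\Big\|a-\frac1n\sum_{i\le n}P_V\hat\mu(v_i)\Big\|=\frac{\|v_{n+1}\|}n\le\frac{2R}{\sqrt n}.$$
Also, for every $v\in\mathbb R^d$,
$$|\langle\mu(v)-P_V\hat\mu(v),w\rangle|\le2\alpha L+R\operatorname{dist}(w,V).$$
Put $f_i^*=\max_{a\in\mathcal A_i}\langle a,w\rangle$. Since $P_V\hat\mu(w)\in\mathcal A_0$, the last two displays give
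$$|\langle\mu(\pi_a)-a,w\rangle|\le\zeta\quad\text{for all }a\in\mathcal A_0,\qquad\langle\mu(w),w\rangle\le f_0^*+\zeta, \tag{7}$$
for some $\zeta\lesssim\alpha L+b\operatorname{dist}(w,V)+B/\sqrt n$.

**One phase.** Apply Lemma 2, conditionally on the past, to each of the at most $n$ completed runs of a rule. By (4), its scale parameter is $\lesssim B$. Since $h_i\ge\sqrt n$, its lower-order term is $\lesssim B/\sqrt n$, and we enlarge $\zeta$ to cover that term. The event in the proof of Lemma 2 also gives $Y_i\lesssim B$.

Thus $|\hat f_i(a)-\langle a,w\rangle|\le3Y_i\sqrt{\ell/h_i}+2\zeta$ at every spanner point. By the spanner property,
$$|\hat f_i(a)-\langle a,w\rangle|\le\theta_i+4q\zeta\quad\text{on }\mathcal A_i,\qquad\theta_i\lesssim qB/\sqrt{h_i}.$$
Every $a\in\mathcal A_{i+1}$ therefore satisfies $\langle a,w\rangle\ge f_i^*-4\theta_i-8q\zeta$.

Moreover, $f_{i+1}^*\ge f_i^*-8q\zeta$. This is clear if a true maximizer survives. If it is removed, the maximizer of $\hat f_i$, which survives, exceeds it in estimated value by more than $2\theta_i$. The true value of that point is then at least $f_i^*-8q\zeta$.

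There are at most $\ell$ phases. By (7), for $i\ge1$ and $a\in\mathcal A_i$,
$$\operatorname{gap}(\pi_a)\lesssim qB/\sqrt{h_i}+q\zeta. \tag{8}$$

**Summation.** Every gap is $\lesssim B$, so phase $0$ costs $\lesssim qB\sqrt n$. A later phase $i$ lasts at most $\min(n,qh_i)\le\sqrt{nqh_i}$ rounds. By (8), it costs $\lesssim q^{3/2}B\sqrt n+qn\zeta$. This uses only earlier completed phases, so it remains valid if the horizon interrupts the procedure.

If the budget ends with current polytope $\mathcal A_i$, then $n\le2qh_i$. For $i\ge1$, (8) shows that the returned gap is $\lesssim q^{3/2}B/\sqrt n+q\zeta$. For $i=0$ we have $\sqrt n\le4q$, and the trivial bound on the gap suffices. ∎

## E PROOF OF THEOREM 1

Each loop of the policy has polynomially many iterations, and each iteration consists of matrix computations and linear programs of polynomial size. This proves the claim on running time. For the regret, fix the value of $r$ attaining the minimum, which is deterministic.

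### E.1 Preliminary reductions

Given the past, the regrets of the tasks in one round are independent. Their means are the gaps of the rules played, and their $\psi_2$-norms are $\lesssim bL$. With probability at least $1-e^{-\ell}$, the regret therefore exceeds the sum of the gaps by $\lesssim bL\sqrt{TN}$. It remains to bound that sum.

Every gap is $\lesssim bL$. If $\sqrt{NT}\lesssim m^2b^4\sqrt d$, the sum is $\lesssim m^2b^5L\sqrt{dTN}$ and we are done. Since $n_0T\ge\sqrt{dNT}$, we may therefore assume
$$n_0T\ge C_1\ell^{C_1}m^2b^4d, \tag{9}$$
with $C_1$ a sufficiently large absolute constant.

Apply (F2), on the range of $\Sigma$, to the matrices $\frac1K\sum_k\Sigma^{-1/2}x_kx_k^\top\Sigma^{-1/2}$. By (9), with probability at least $1-e^{-\ell}$,
$$\tfrac12\Sigma\preceq\hat\Sigma\preceq\tfrac32\Sigma .$$
Condition on such a $\hat\Sigma$ and use the new coordinates, in which $w_t$ becomes $\hat\Sigma^{1/2}w_t$. Rewards are unchanged and greedy choices remain greedy choices. We still write $d$ for the dimension, which can only have decreased. In these coordinates:

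* the bounds (3) hold;
* every $S(v)$ has at most $m$ eigenvalues below $1/(2m)$, by Assumption 2 and the Courant–Fischer theorem;
* the projection $W^\circ$ of $W$ onto its $r$ leading left singular vectors satisfies $\|W-W^\circ\|_F\le2\tau_r$ and $\|w_t^\circ\|\le2L$.

### E.2 Concentration on the stored decision sets

Fix an epoch that completes step 1, condition on its past, and put $M=nT$ and $S_t=S(\pi_t)$.

**Second moments.** By (4), (F2) and (9), outside an event of probability $Te^{-\ell}$, all tasks satisfy
$$\|\hat S_t-S_t\|_{\rm op}\lesssim b^2\sqrt{d/M}\qquad\text{and}\qquad\|\hat S_t-S_t\|_{\rm op}\le\frac1{8m}. \tag{10}$$

For each $v$ we have $S(v)\succeq(I-\Pi_v)/(2m)$, where $\Pi_v$ is a spectral projection of rank at most $m$. The average of $\Pi_v$ under $\pi_t$ has trace at most $m$, so fewer than $2m$ of its eigenvalues exceed $1/2$. Hence fewer than $2m$ eigenvalues of $S_t$ lie below $1/(4m)$.

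If $8m\le d$, (10) now gives $\hat\lambda_{8m}\ge1/(8m)$, so $i_t\le8m$. If $8m>d$, this bound on $i_t$ is trivial. In both cases,
$$\dim G_t\le\dim V_t+8m,\qquad\|D_t\|_{\rm op}\le8m,\qquad D_t\hat S_t=P_{G_t^\perp}. \tag{11}$$
There are at most $\ell$ epochs. So all the spaces $G_t$ and $V_t$ have dimension at most $q-1$, where $q=1+\ell(8m+\ell)\lesssim m$.

**First moments.** We claim that, with probability at least $1-e^{-\ell}$,
$$\alpha:=\sup_v\|\hat\mu(v)-\mu(v)\|\lesssim b\sqrt{d/M}. \tag{12}$$

Fix a unit vector $u$. Put $f_v(\mathcal D)=\langle x^v(\mathcal D),u\rangle$ and $\bar f(\mathcal D)=\max_k|\langle x_k,u\rangle|$. For $x^2\ge8M\sup_v\operatorname{Var}f_v$, symmetrization with independent random signs $\varepsilon_i$ (van der Vaart and Wellner, 1996, Lemma 2.3.7) gives
$$\mathbb P\Big(\sup_v\Big|\sum_i\big(f_v(\mathcal D^i)-\mathbb Ef_v\big)\Big|>x\Big)\le4\,\mathbb P\Big(\sup_v\Big|\sum_i\varepsilon_if_v(\mathcal D^i)\Big|>\frac x4\Big).$$
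On a fixed sample, the chosen arms are determined by the signs of at most $MK^2$ linear forms in $v$. There are at most $(2MK^2+1)^d\le e^{Cd\ell}$ such sign patterns.

By (4) and Bernstein's inequality, $\sum_i\bar f(\mathcal D^i)^2\lesssim b^2M$ except with probability $5^{-d}e^{-\ell}/8$. Apply Hoeffding's inequality conditionally on the sample, with a union bound over the sign patterns. This makes the right side above at most $5^{-d}e^{-\ell}$ for some $x\lesssim b\sqrt{Md}$. A union bound over a $1/2$-net of the sphere, of size at most $5^d$, proves (12). By (9), we also have $\alpha\le b$.

### E.3 Controlling the noise term

Condition on the history up to the end of step 2. By (4), there is a deterministic $Y\lesssim B$ such that each reward satisfies $\mathbb P(|y|>Y\mid\text{past})\le e^{-\ell}$. For the analysis only, put $\check y=y1\{|y|\le Y\}$ and
$$\xi_t=\frac1n\sum\big(x\check y-\mathbb E[x\check y\mid\text{past}]\big),$$
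where the sum is over the rounds of task $t$ in the first block of step 3.

Within a round, the summands of different tasks are conditionally independent and centered. By (4), their inner products with a vector $u$ have $\psi_2$-norm $\lesssim bB\|u\|$. Multiplying the conditional moment generating functions shows that $[\xi_t]$ is sub-Gaussian with parameter $\lesssim bB/\sqrt n$. By (11), $\Xi=[D_t\xi_t]$ is $s$-sub-Gaussian with
$$s\lesssim mbB/\sqrt n .$$

We have $\mathbb E[xy\mid\text{past}]=S_tw_t$. By Hölder's inequality, truncation changes this vector by $\lesssim bBe^{-\ell/2}\le bB/(NT)$ in norm. So, when no reward is truncated,
$$\|\phi_t-S_tw_t-\xi_t\|\lesssim bB/(NT).$$
By (11), $z_t=P_{G_t^\perp}w_t^\circ+\Gamma_t+\Xi_t$, where
$$\Gamma_t=P_{G_t^\perp}(w_t-w_t^\circ)+D_t(S_t-\hat S_t)w_t+D_t(\phi_t-S_tw_t-\xi_t).$$
On the same event, (10) gives
$$\|\Gamma\|_F\lesssim\tau_r+mbB\sqrt{d/n}.$$
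The same statements hold for $z_t'$, conditionally on the first block. Hence Proposition 2 applies to $W^\circ$.

### E.4 Combining everything

The total failure probability of all the events used, including those of Propositions 2 and 3, is at most
$$\big(2+NT+N(T+1+2Td)+8N^2T\big)e^{-\ell}\le\delta .$$
We work on the intersection of these events.

Let $\mathcal E_j=\sum_t\operatorname{dist}(w_t^\circ,V_t)^2$ after step 4 of epoch $j$. Its initial value satisfies $\mathcal E_{-1}\le4TL^2$. Since $G_t$ contains the previous $V_t$, Proposition 2 gives
$$\mathcal E_j\le\tfrac14\mathcal E_{j-1}+\frac a{n_j}+a',\qquad a\lesssim m^3b^2B^2r(d+T),\quad a'\lesssim\tau_r^2 .$$
As $n_j$ doubles at each epoch, $\mathcal E_j\le4^{-j}TL^2+2a/n_j+2a'$. By the Cauchy–Schwarz inequality,
$$\sum_t\operatorname{dist}(w_t,V_t)\lesssim2^{-j}TL+m^{3/2}bB\sqrt{r(d+T)T/n_j}+\sqrt T\,\tau_r. \tag{13}$$

Now consider step 5 of epoch $j$ together with the $6n_j$ rounds of the next epoch that use the returned rules. By Proposition 3, (12) and (13), the gaps in these rounds sum to
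$$\lesssim m^{3/2}BT\sqrt{n_j}+mbL\big(n_0T+\sqrt{dTn_j}\big)+m^{5/2}b^2B\sqrt{r(d+T)Tn_j}+mb\,n_j\sqrt T\,\tau_r .$$
The only rounds not yet counted are the first $4n_0$, which cost $\lesssim bLn_0T$.

There are at most $\ell$ epochs, each epoch that reaches step 5 has $n_j\le N$, and $n_0T\le\sqrt{dNT}+T$. The sum of all gaps is therefore
$$\lesssim m^{5/2}b^2B\sqrt{r(d+T)TN}+mb\,N\sqrt T\,\tau_r .$$
Since $B\le b(\sigma+L)$, this and Section E.1 prove the theorem. ∎
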